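# Surrogation with Stored Importance Samples: Nearly Optimal Sample Complexity for Logarithmic Integral Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how many samples are needed to compute a surrogation stationary point of a nonconvex, nondifferentiable objective that contains the logarithm of an intractable integral. He, Liu and Pang proved that their surrogation method, based on Adaptive Importance Sampling (AIS), almost surely has such an accumulation point. Their theorem requires a new independent batch at every iteration, with faster than quadratic growth, and gives no rate. We analyze a variant that stores its batches, rounds its iterates and may use Markov chain samples. It keeps the almost sure conclusion for the same class of surrogates. In dimension $n$, it reaches an $\varepsilon$-stationary point with $\widetilde O(n\varepsilon^{-3})$ samples from $O(\varepsilon^{-1})$ importance densities. For fixed dimension and diameter, $O(\varepsilon^{-2}\log(1/\varepsilon))$ samples suffice. We prove that all three exponents of $\varepsilon$ are optimal, even for methods that see every sampled function in full. We also show that nonadaptive importance sampling can require exponentially many samples.

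**Key words.** Logarithmic integral optimization, adaptive importance sampling, surrogation, sample complexity, lower bounds.

## 1 Introduction

Bayesian hierarchical models often contain densities that are known only up to a normalizing factor. Maximum likelihood and maximum a posteriori estimation then lead to the *logarithmic integral optimization* problem

$$\underset{x\in X}{\textbf{minimize}}\quad F(x)\triangleq c(x)+\log Z(x),\qquad Z(x)\triangleq\int_\Xi e^{H(x,z)}\,dz. \tag{1}$$

For nonconvex and nondifferentiable $c$ and $H(\bullet,z)$, He, Liu and Pang [9] proposed the AIS-based surrogation method. Iteration $t$ draws $N_t$ independent samples from $\pi_{x^t}$, where $\pi_x\triangleq e^{H(x,\bullet)}/Z(x)$, and minimizes a sampled convex majorant of $F$. Their main result [9, Theorem 12] gives a surrogation stationary accumulation point almost surely, provided that $\sum_tN_t^{-\alpha}<\infty$ for some $\alpha\in(0,1/2)$.

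For increasing batches this condition forces $N_t/t^2\to\infty$. The usual descent argument calls for about $\varepsilon^{-2}$ iterations to reach accuracy $\varepsilon$, and these consume more than $\varepsilon^{-6}$ samples. Reusing samples is the natural remedy, but it meets two obstacles.

- **(Moving distributions)** Reweighted samples from $\pi_a$ are reliable only near $a$. The weights can grow exponentially with the distance from $a$.
- **(Irregular surrogates)** A surrogate is only semicontinuous in its reference point, and reuse makes that point depend on the samples. Uniform laws of large numbers for such first-order objects can fail [14].

This paper makes the following contributions.

1. We give a variant of the method that overcomes both obstacles. Theorem 7 recovers the conclusion of [9, Theorem 12], allows Markov chain samples without burn-in, and adds a finite-sample guarantee with a computable stopping test. With other constants normalized and $D$ the diameter of $X$, the number of samples is
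$$\widetilde O\left(n\varepsilon^{-2}\min\{\varepsilon^{-1},(1+2D)^n\}\right).$$

2. We prove that the power of $\varepsilon$ is optimal in both branches (Proposition 9 and Theorem 13). The bound $\widetilde\Omega(\varepsilon^{-3})$ already holds in dimension $O(\log(1/\varepsilon))$, where it matches the upper bound up to logarithms.

3. We determine how often the importance density must be adapted. Our method does so $O(\varepsilon^{-1})$ times, and every method with polynomially many samples needs $\widetilde\Omega(\varepsilon^{-1})$ rounds in the worst case.

We briefly review related work. To our knowledge, [9] is the strongest earlier result for (1) with general surrogates. Liu, Cui and Pang [11] accumulate samples from one fixed distribution and prove subsequential convergence. Buser et al. [4] analyze Monte Carlo majorization-minimization with summable uniform errors. For differences of weakly convex expectations, $O(\varepsilon^{-4})$ stochastic subgradients suffice [10], and variance reduction gives $O(\varepsilon^{-3})$ for difference-of-convex programs with a smooth sampled part [13]. These bounds are dimension-free but do not cover (1) with general surrogates. The lower bounds of Arjevani et al. [1] concern gradient oracles, so they do not apply to methods that see whole sampled functions.

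Several ingredients come from elsewhere. Reweighting one batch within a trust region goes back to Geyer and Thompson [7]. Rounding is a description-length argument of the kind used in adaptive data analysis [6]. Our main lower bound combines the hidden valleys of [3, 15] with the sequentially revealed random directions of [5, 12].

Section 2 presents the setting and the method, Section 3 the analysis, and Section 4 the lower bounds. Two technical proofs are in the appendix.

## 2 The Problem and the Method

Norms are Euclidean, and $\pi f$ denotes the integral of $f$ under $\pi$. The following assumptions hold throughout.

1. **(Sets)** $X\subset\mathbb R^n$ is compact and convex with diameter $D$. The set $\Xi\subseteq\mathbb R^d$ and the function $H$ are Borel, and $0<Z<\infty$ on $X$.
2. **(Lipschitz continuity)** On $X$, $c$ is $L_c$-Lipschitz and every $H(\bullet,z)$ is $L$-Lipschitz, with $L>0$. We put $L'\triangleq L+L_c$.
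3. **(Sampler)** There are Markov kernels $P_a$, measurable in $a\in X$, with invariant laws $\pi_a$, and a constant $\tau\ge1$ such that
$$\sum_{k\ge0}\ \sup_{A}\left|P_a^k(z,A)-\pi_a(A)\right|\le\tau\qquad\text{for all }a\in X,\ z\in\Xi.$$

The statement in [9] asks only for an integrable Lipschitz modulus of $H$, but its proof uses a uniform one [9, Appendix A.2], as we do. We need neither compactness of $\Xi$ nor directional differentiability. Exact sampling, as in [9], is the case $P_a(z,\bullet)=\pi_a$, with $\tau=1$.

### 2.1 Surrogates and approximate stationarity

Let $\widehat c(x;\bar x)$ and $\widehat H(x,z;\bar x)$ be Borel functions, convex and continuous in $x\in X$, with the following properties.

1. **(Majorization)** $c(x)\le\widehat c(x;\bar x)$ and $H(x,z)\le\widehat H(x,z;\bar x)$.
2. **(Touching)** Both inequalities are equalities at $x=\bar x$.
3. **(Upper semicontinuity)** Both surrogates are upper semicontinuous in $\bar x$.

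Fix $\rho>0$ and define

$$\widehat F(x;\bar x)\triangleq\widehat c(x;\bar x)+\log\int_\Xi e^{\widehat H(x,z;\bar x)}dz,$$

$$G(\bar x)\triangleq F(\bar x)-\inf_{x\in X}\left\{\widehat F(x;\bar x)+\frac{\|x-\bar x\|^2}{2\rho}\right\}\ \ge0. \tag{2}$$

By Hölder's inequality, $\widehat F(\bullet;\bar x)$ is convex.

**Definition 1.** A point $\bar x\in X$ is *surrogation stationary* if $G(\bar x)=0$. It is *$\varepsilon$-stationary* if $G(\bar x)\le\rho\varepsilon^2/2$. □

The first notion is that of [9, Definition 3]. By strong convexity, the exact surrogation step from an $\varepsilon$-stationary point has length at most $\rho\varepsilon$.

From now on we take $\widehat H(\bullet,z;\bar x)$ to be $L$-Lipschitz. This loses no generality, because $\widehat H$ may be replaced by its Lipschitz envelope

$$\min_{x'\in X}\left\{\widehat H(x',z;\bar x)+L\|x-x'\|\right\}.$$

The envelope is convex and $L$-Lipschitz, and it lies between $H$ and $\widehat H$. As an infimum over a countable dense set, it is Borel and upper semicontinuous in $\bar x$. The replacement can only increase $G$, so our stationarity conclusions also hold for the original surrogates.

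Let $G_0(\bar x)$ be defined as in (2) with the additional constraint $\|x-\bar x\|\le1/L$, and let $y(\bar x)$ be the corresponding minimizer.

**Lemma 2.** (a) $G$ is lower semicontinuous.

(b) $\|y(\bar x)-\bar x\|^2\le2\rho G_0(\bar x)$. If $G_0(\bar x)<1/(2\rho L^2)$, then $G(\bar x)=G_0(\bar x)$.

*Proof.* Since $\widehat H(x,z;\bar x)\le H(x,z)+2LD$, the reverse Fatou lemma shows that $\widehat F(x;\bullet)$ is upper semicontinuous. As $F$ is $L'$-Lipschitz, $G$ is a supremum of lower semicontinuous functions.

The inequality in (b) follows from touching and strong convexity. If $G_0(\bar x)<1/(2\rho L^2)$, it shows that the additional constraint is inactive. By convexity, $y(\bar x)$ then minimizes over all of $X$. □

### 2.2 AIS-based surrogation with stored batches

A *batch with anchor $a$* consists of $N$ successive states $\zeta^1,\dots,\zeta^N$ of the chain $P_a$. Its initial state $\zeta^0$ is arbitrary and may depend on the past. Given a batch, define

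$$F_a(x)\triangleq c(x)+\log\frac1N\sum_{s=1}^Ne^{H(x,\zeta^s)-H(a,\zeta^s)},$$

$$\widehat F_a(x;\bar x)\triangleq\widehat c(x;\bar x)+\log\frac1N\sum_{s=1}^Ne^{\widehat H(x,\zeta^s;\bar x)-H(a,\zeta^s)}.$$

Neither expression involves a normalizer. The function $F_a$ is $L'$-Lipschitz, and $\widehat F_a(\bullet;\bar x)$ is a convex majorant that touches it at $\bar x$.

The inputs of the method are $x^0\in X$, a failure probability $\delta\in(0,1)$, and a tolerance

$$0<\varepsilon\le\bar\varepsilon\triangleq\min\{L,\,1/(2\rho L)\}.$$

With $C_0\triangleq25600\,e^{12}$, set

$$h\triangleq\frac{\rho\varepsilon^2}{16L'},\qquad\gamma\triangleq\left(2+\frac{\sqrt n\,D}{h}\right)^n,\qquad N\triangleq\left\lceil\frac{C_0\tau^2L^2}{\varepsilon^2}\log\frac{4\gamma^3}{\delta}\right\rceil. \tag{3}$$

Let $\mathcal R(x)$ be obtained by rounding $x$ to the lattice $x^0+(h/\sqrt n)\mathbb Z^n$, with a fixed rule for ties, and projecting onto $X$. For $x\in X$ we have $\|\mathcal R(x)-x\|\le h\le1/L$. The set $\Gamma\triangleq\mathcal R(X)$ contains $x^0$ and has at most $\gamma$ points. It is never enumerated.

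---

**Algorithm for (1): AIS-based Surrogation with Stored Batches**

**Initialization.** Start with no anchors and $t=0$.

**General Step.** If no anchor lies within distance $1/L$ of $x^t$, make $x^t$ an anchor, draw its batch and store it. Let $a$ be the oldest anchor within distance $1/L$ of $x^t$. Compute the solution $y^t$ of

$$\underset{x\in X,\ \|x-x^t\|\le1/L}{\textbf{minimize}}\quad\widehat F_a(x;x^t)+\frac{\|x-x^t\|^2}{2\rho}, \tag{4}$$

and let $g_t$ be $F_a(x^t)$ minus the optimal value. If $g_t\le\rho\varepsilon^2/4$ or $t>8L'D/(\rho\varepsilon^2)$, return $x^t$. Otherwise set $x^{t+1}=\mathcal R(y^t)$ and repeat. □

---

For $a=x^t$, problem (4) is subproblem (26) of [9] with an added ball constraint.

## 3 Analysis of the Method

We first show that a batch is accurate at all nearby points of $\Gamma$, with an error proportional to the length of the step. The remaining estimates are deterministic.

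### 3.1 A digression: concentration for reweighted batches

The following is a version of the inequality of Glynn and Ormoneit [8].

**Lemma 3.** If $|f|\le b$ and $\pi_af=0$, then for every initial state and every $v>0$,

$$\mathbb P\left(\left|\frac1N\sum_{s=1}^Nf(\zeta^s)\right|\ge v\right)\le2\exp\left(-\frac{Nv^2}{100\,b^2\tau^2}\right).$$

*Proof.* See Appendix A.1. □

Call a batch with anchor $a$ *accurate* if two conditions hold for every $\bar x\in\Gamma$ with $\|\bar x-a\|\le1/L$. First, for all $x\in\Gamma$ with $\|x-\bar x\|\le2/L$,

$$F(x)-F(\bar x)\le F_a(x)-F_a(\bar x)+\frac\varepsilon8\|x-\bar x\|. \tag{5}$$

Second, at the single point $y=y(\bar x)$,

$$\widehat F_a(y;\bar x)-F_a(\bar x)\le\widehat F(y;\bar x)-F(\bar x)+\frac\varepsilon8\|y-\bar x\|. \tag{6}$$

**Proposition 4.** With probability at least $1-\delta$, all batches drawn by the algorithm are accurate.

*Proof.* Condition on the past at the time a batch is drawn, and consider one inequality of type (5) or (6). Put

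$$\varphi=H(x,\bullet)-H(\bar x,\bullet),\quad r=\|x-\bar x\|$$

in the first case, and

$$\varphi=\widehat H(y,\bullet;\bar x)-H(\bar x,\bullet),\quad r=\|y-\bar x\|$$

in the second. These quantities do not depend on the batch, and $|\varphi|\le Lr\le2$. We may assume $r>0$. Define

$$\omega\triangleq e^{H(\bar x,\bullet)-H(a,\bullet)}\in[e^{-1},e],\qquad\mu\triangleq\frac{\pi_a(\omega e^\varphi)}{\pi_a\omega},\qquad\mu_N\triangleq\frac{\sum_s\omega(\zeta^s)e^{\varphi(\zeta^s)}}{\sum_s\omega(\zeta^s)}.$$

The terms in $c$ and $\widehat c$ cancel, so the inequality holds whenever $|\log\mu_N-\log\mu|\le\varepsilon r/8$.

Both $\mu$ and $\mu_N$ lie in $[e^{-Lr},e^{Lr}]$. Thus $f\triangleq\omega(e^\varphi-\mu)$ satisfies $\pi_af=0$ and $|f|\le2e^3Lr$. Moreover,

$$|\log\mu_N-\log\mu|\le e^2|\mu_N-\mu|\le e^3\left|\frac1N\sum_sf(\zeta^s)\right|.$$

By Lemma 3 and (3), the inequality fails with probability at most

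$$2\exp\left(-\frac{N\varepsilon^2}{C_0\tau^2L^2}\right)\le\frac{\delta}{2\gamma^3}.$$

Each batch must satisfy at most $2\gamma^2$ inequalities. There are at most $\gamma$ batches, since the anchors are distinct points of $\Gamma$. A union bound completes the proof. □

### 3.2 Sufficient descent and path length

The next estimate controls the length of the path, and hence the number of anchors.

**Lemma 5.** If the batch used at iteration $t$ is accurate and the algorithm does not stop there, then

$$F(x^{t+1})+\frac\varepsilon8\|x^{t+1}-x^t\|+\frac{g_t}2\le F(x^t). \tag{7}$$

*Proof.* Let $r=\|y^t-x^t\|$, so that $\|x^{t+1}-x^t\|\le r+h\le2/L$. Lipschitz continuity and majorization give

$$F_a(x^{t+1})\le\widehat F_a(y^t;x^t)+L'h=F_a(x^t)-g_t-\frac{r^2}{2\rho}+L'h.$$

Both iterates belong to $\Gamma$, so (5) yields

$$F(x^{t+1})-F(x^t)+\frac\varepsilon8\|x^{t+1}-x^t\|\le-g_t+\left(\frac{\varepsilon r}4-\frac{r^2}{2\rho}\right)+\left(L'+\frac\varepsilon4\right)h.$$

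The last two terms are at most $\rho\varepsilon^2/32$ and $5\rho\varepsilon^2/64$, respectively. Their sum is less than $\rho\varepsilon^2/8<g_t/2$. □

### 3.3 Certifying stationarity

**Lemma 6.** If the batch used at iteration $t$ is accurate, then

$$G_0(x^t)\le\max\{\rho\varepsilon^2/2,\ 4g_t/3\}.$$

*Proof.* The point $y(x^t)$ is feasible for (4). By (6) and Lemma 2(b),

$$g_t\ge G_0(x^t)-\frac\varepsilon8\sqrt{2\rho G_0(x^t)}.$$

If $G_0(x^t)>\rho\varepsilon^2/2$, the subtracted term is less than $G_0(x^t)/4$. □

### 3.4 The main theorem and its consequences

**Theorem 7.** Let $\Delta\triangleq F(x^0)-\min_XF$ and

$$K\triangleq\min\left\{1+\frac{8L\Delta}\varepsilon,\ (1+2LD)^n\right\}.$$

(a) With probability at least $1-\delta$, the algorithm returns an $\varepsilon$-stationary point after at most $1+8\Delta/(\rho\varepsilon^2)$ subproblems and at most $K$ batches. The total number of samples is then at most

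$$KN=O\left(K\,\frac{\tau^2L^2}{\varepsilon^2}\left[n\log\left(2+\frac{nL'D}{\rho\varepsilon^2}\right)+\log\frac1\delta\right]\right), \tag{8}$$

with an absolute implied constant.

(b) Run the algorithm for $k=0,1,\dots$ with $\varepsilon_k=2^{-k}\bar\varepsilon$ and $\delta_k=2^{-k-1}\delta$, starting each run at the previous output. Along the concatenated sequence of all iterates, almost surely $F$ converges, $G$ tends to zero, and every accumulation point is surrogation stationary.

(c) With probability at least $1-\delta$, the following holds simultaneously for all $k$ in (b). The output of run $k$ is $\varepsilon_k$-stationary, and the number of samples drawn so far is at most $3KN$, evaluated at $(\varepsilon_k,\delta_k)$.

*Proof.* (a) Work on the event of Proposition 4. Summing (7) shows that the algorithm makes at most $8\Delta/(\rho\varepsilon^2)$ moves, of total length at most $8\Delta/\varepsilon$. Since $\Delta\le L'D$, it stops because $g_t\le\rho\varepsilon^2/4$. Lemma 6 gives

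$$G_0(x^t)\le\rho\varepsilon^2/2<1/(2\rho L^2),$$

so $x^t$ is $\varepsilon$-stationary by Lemma 2(b).

The anchors are iterates at mutual distances greater than $1/L$. The bound on path length therefore allows at most $1+8L\Delta/\varepsilon$ of them. The balls of radius $1/(2L)$ around the anchors are disjoint and lie in a ball of radius $D+1/(2L)$. Comparing volumes gives the second bound in $K$.

(b) Every run terminates because of the iteration cap. By Proposition 4 and the Borel–Cantelli lemma, almost surely all batches are accurate from some run onward. From then on $F$ is nonincreasing by (7), so it converges.

In such a run, the last iterate has $G_0\le\rho\varepsilon_k^2/2$. By Lemmas 5 and 6, every other iterate satisfies

$$G_0(x^t)\le\max\left\{\frac{\rho\varepsilon_k^2}2,\ \frac83\left(F(x^t)-F(x^{t+1})\right)\right\}.$$

Hence $G_0\to0$ along the whole sequence, and $G\to0$ by Lemma 2(b). By Lemma 2(a), $G$ vanishes at every accumulation point. Such points exist because $X$ is compact.

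(c) All batches of all runs are accurate with probability at least $1-\sum_k\delta_k=1-\delta$. On this event every run starts with objective gap at most $\Delta$. Let $K^{(k)}$ and $N^{(k)}$ be the values of $K$ and $N$ at $(\varepsilon_k,\delta_k)$. For $j\le k$ we have $K^{(j)}\le K^{(k)}$ and $N^{(j)}\le2\cdot4^{j-k}N^{(k)}$. Summing over $j$ proves the claim. □

**Remark 8.** We make three comments on the theorem.

1. Part (b) contains the conclusion of [9, Theorem 12], for the modified method. Part (c) gives a rate for the same sequence.
2. The first branch of (8) is polynomial in $n$, $L$, $\Delta$ and $\tau$, and logarithmic in $D$. The dimension of $\Xi$ and the range of $H$ do not otherwise enter.
3. The bound counts samples, not arithmetic operations. Each subproblem still has $N$ terms. We have not optimized the constants or tested the method numerically. □

## 4 Lower Bounds

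### 4.1 The query model

Call an instance *normalized* if $c=\widehat c=0$, $L=\rho=1$ and $\max_XF-\min_XF\le1$. A randomized method knows $X$ and $\Xi$ and may make two kinds of queries.

- **(Draw)** It chooses $x\in X$ and receives an exact sample $z\sim\pi_x$.
- **(Evaluation)** It chooses $z\in\Xi$ itself.

In both cases it receives the entire functions $H(\bullet,z)$ and $\widehat H(\bullet,z;\bullet)$. Computation and reuse are free. A *round* is a group of queries submitted before any of them is answered. A method *solves* a class of instances if, on each one, it returns an $\varepsilon$-stationary point with probability at least $2/3$.

With exact sampling, our algorithm uses one round per batch. Sample average approximation and stochastic majorization-minimization with a prescribed density, the competitors tested in [9], need only one round.

The first bound follows Bakhvalov's classical argument for integration [2].

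**Proposition 9.** For $\varepsilon\le1/6$, solving the normalized instances with $n=D=1$ requires $\Omega(\varepsilon^{-2})$ queries.

*Proof.* Let $X=[-1/2,1/2]$, and let $\Xi$ consist of $M$ disjoint closed intervals of length $1/M$. On interval $l$, put $H(x,z)=\widehat H(x,z;\bar x)=x\xi_l$. The $\xi_l$ are independent signs with common mean $3\varepsilon$ or $-3\varepsilon$, chosen by a fair coin. For large $M$, their average $\bar\xi$ is within $\varepsilon$ of this mean with probability at least $0.99$.

Here $F'(0)=\bar\xi$ and $0\le F''\le1$. If $\bar\xi\ge2\varepsilon$ and $x\ge0$, testing (2) at $x-\varepsilon$ gives $G(x)\ge\varepsilon^2$. The other case is symmetric. Thus the sign of an $\varepsilon$-stationary point reveals the coin.

A draw can be simulated by uniform proposals, accepted with probability $e^{x\xi_l-1/2}\ge1/e$. By Markov's inequality, $Q$ queries need at most $100Q$ evaluations, except with probability $0.03$. A successful method therefore identifies the coin from $100Q$ signs with probability above $0.6$. By Pinsker's inequality, the two laws of these signs have total variation distance $O(\varepsilon\sqrt Q)$. Hence $Q=\Omega(\varepsilon^{-2})$. □

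### 4.2 A valley with hidden turns

Fix integers $T\ge2$ and $m\ge1$. Let $B\subset\mathbb R^m$ be the closed ball of radius $18$ about the origin, and let $Y\triangleq[3,3T]\times B$, with points $x=(w,y)$.

Draw $u_2,\dots,u_T$ independently and uniformly from $\{\pm m^{-1/2}\}^m$, and set $u_1=u_{T+1}=0$. Write $s_1=9$ and $s_i=\langle u_i,y\rangle$ for $i\ge2$.

Let $\psi(r)=3r^2-2r^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. For $1\le i<T$, *stage $i$* is the region where $\sigma\triangleq w-3i\in[0,3]$. On that stage define

$$p=\psi(s_i-2),\qquad q=\psi(s_{i+1}-2),\qquad r=\psi\bigl(s_i-3+23\psi(\sigma)\bigr),$$

$$V=1-\bigl(1-\psi(2-\sigma)p\bigr)(1-qr),$$

$$\eta_i=\psi(\sigma)\psi(3-\sigma)\psi(s_i-1),\qquad J=\eta_i\,(36+s_i+s_{i+1}),$$

and

$$\Phi\triangleq300\,w\,(1-2V)-J. \tag{9}$$

Extend $\eta_i$ by zero outside stage $i$, and put $\eta_T=0$.

The set $\{V=1\}$ is a valley that descends as $w$ increases. During stage $i$ it turns from the cap around $u_i$ to the cap around $u_{i+1}$. The comparatively small term $J$ points toward the turn.

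We have $V=\psi(s_i-2)$ at $\sigma=0$ and $V=\psi(s_{i+1}-2)$ for $\sigma\ge2$. Also, $\partial_wV$, $\eta_i$ and $\nabla\eta_i$ vanish at both ends of a stage. The pieces therefore join to a function with Lipschitz gradient. Moreover $|\Phi|\le1000T$, and both the norm and the Lipschitz constant of $\nabla\Phi$ are $O(T)$, uniformly in $m$.

**Lemma 10.** Suppose that $\langle u_i,u_{i+1}\rangle\ge-1/2$ for all $i$. For every $x\in Y$ with $s_T\le2$, there is $x'\in Y$ such that $\|x'-x\|\le36$ and $\langle\nabla\Phi(x),x'-x\rangle\le-1$.

*Proof.* See Appendix A.2. □

Let $\Phi^j$ be the function (9) with $u_i$ replaced by $0$ for all $i>j$. It obeys the same size and smoothness bounds. Inspecting the stages before, at and after $j$ gives

$$\Phi=\Phi^j-\eta_js_{j+1}\qquad\text{wherever }s_i<1\text{ for all }i>j. \tag{10}$$

### 4.3 Hiding the valley in an integral

Let $\mathcal N\subset B$ be a $1/8$-net with at most $289^m\le e^{6m}$ points. For $a\in\mathcal N$, define

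$$\kappa_a(y)\triangleq\frac{e^{-32m\|y-a\|^2}}{\sum_{b\in\mathcal N}e^{-32m\|y-b\|^2}},\qquad j(a)\triangleq\max\bigl(\{1\}\cup\{i:\langle u_i,a\rangle>1/2\}\bigr).$$

The gradient and Hessian of $\log\kappa_a$ have norms $O(m)$ and $O(m^2)$. In addition,

$$\sum_{a:\ \|a-y\|\ge1/2}\kappa_a(y)\le e^{6m-8m+m/2}\le e^{-m}. \tag{11}$$

Put $\theta\triangleq1/(5000T)$. Let $\Xi$ be a union of disjoint closed intervals $I_{a,l}$ of length $1/M$, indexed by $a\in\mathcal N$ and $1\le l\le M$. Given the $u_i$, draw independent vectors $\xi_{a,l}\in\{\pm m^{-1/2}\}^m$ with independent coordinates and mean $90\theta u_{j(a)+1}$.

Take $X\triangleq\lambda Y$, with $\lambda$ specified below. For $x=(w,y)\in Y$ and $z\in I_{a,l}$, define $H$ by

$$e^{H(\lambda x,z)}=\kappa_a(y)\left[1+\theta\Phi^{j(a)}(x)-\frac{\eta_{j(a)}(x)\langle\xi_{a,l},y\rangle}{90}\right]. \tag{12}$$

The bracket lies in $[3/5,7/5]$. So does $Z$, and hence $\max F-\min F<1$.

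Choose $\lambda$ to be a sufficiently large absolute multiple of $m$. Then $\nabla_xH$ has norm at most $1/8$ and is $1/4$-Lipschitz on $X$. Set

$$\widehat H(\bar x+v,z;\bar x)\triangleq H(\bar x,z)+\langle\nabla_xH(\bar x,z),v\rangle+\tfrac12\left(\sqrt{1+\|v\|^2}-1\right).$$

The last term lies between $\min\{\|v\|^2/8,\|v\|/4\}$ and $\|v\|^2/4$. Thus $\widehat H$ is a continuous, convex, $1$-Lipschitz surrogate, and every realization is a normalized instance. These surrogates are even directional derivative consistent in the sense of [9].

**Lemma 11.** There is an absolute constant $C_1$ with the following property. Let $m\ge C_1\log T$, let $M$ be sufficiently large, and let $\varepsilon\le\theta/(144\lambda)$. With probability at least $0.98$, every $\varepsilon$-stationary point $\lambda(w,y)$ satisfies $\langle u_T,y\rangle>2$.

*Proof.* By Hoeffding's inequality, the hypothesis of Lemma 10 fails with probability at most $Te^{-m/8}\le0.01$. For large $M$, with probability at least $0.99$, every average $M^{-1}\sum_l\xi_{a,l}$ is within $e^{-m}$ of its conditional mean. Assume that both events hold.

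Let $E_a(x)$ be the average over $l$ of the bracket in (12), minus $1+\theta\Phi(x)$. Then

$$Z(\lambda x)=1+\theta\Phi(x)+\sum_a\kappa_a(y)E_a(x).$$

If $\|a-y\|<1/2$, identity (10) holds near $x$ with $j=j(a)$. In that case $E_a(x)$ and $\nabla E_a(x)$ are $O(e^{-m})$. For all other $a$ they are $O(1)$. By (11), the gradient of the last sum is $O(me^{-m})$.

Suppose $s_T\le2$, and take $x'$ from Lemma 10. For sufficiently large $C_1$, the preceding estimate and $Z\le7/5$ give

$$\langle\nabla F(\lambda x),\lambda(x'-x)\rangle\le-\theta/2.$$

Write $\bar x=\lambda x$. Since $\nabla F(\bar x)=\pi_{\bar x}\nabla_xH(\bar x,\bullet)$, Hoeffding's lemma yields

$$\widehat F(\bar x+v;\bar x)+\tfrac12\|v\|^2\le F(\bar x)+\langle\nabla F(\bar x),v\rangle+\|v\|^2.$$

Take $v=\alpha\lambda(x'-x)$ with $\alpha=\theta/(4(36\lambda)^2)\le1$. This gives $G(\bar x)\ge(\theta/(144\lambda))^2>\varepsilon^2/2$. □

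### 4.4 The cost of following the valley

Put $\nu\triangleq1/2592$. For fixed $a\in B$ and $2\le i\le T$, Hoeffding's inequality gives

$$\mathbb P(\langle u_i,a\rangle>1/2)\le e^{-\nu m}. \tag{13}$$

**Lemma 12.** Consider a procedure that makes no draws and at most $Q'$ evaluations, in at most $K'$ rounds. Suppose that $K'<T-1$ or $Q'<T^3/4$. The probability that it evaluates in an interval $I_{a,l}$ with $j(a)=T$ is at most

$$Q'Te^{-\nu m}+T^2e^{-\nu m/4}.$$

*Proof.* We may assume that no interval is evaluated twice. An answer is determined by $j(a)$, by $u_2,\dots,u_{j(a)}$, and by $\xi_{a,l}$.

Attach to each $u_i$ a stream of conditionally independent vectors distributed as above, with mean $90\theta u_i$. Call this pair *packet $i$*. The packets are independent. Taking $\xi_{a,l}$ to be the next unused vector of stream $j(a)+1$ does not change the joint law of the $u_i$ and the transcript.

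**Step 1 (an auxiliary oracle).** This oracle maintains a level $\ell$, initially $1$, and processes queries one at a time. On a query with net point $a$, it raises $\ell$ by one if $\langle u_{\ell+1},a\rangle>1/2$. It then answers with $j(a)$ computed from the indices $i\le\ell$ only. While the level is $\ell$, no packet beyond $\ell+1$ has been used.

Say that a *jump* occurs if a query, in a round that began at level $\ell$, satisfies $\langle u_i,a\rangle>1/2$ for some $i\ge\ell+2$. Given the past at the start of that round, these $u_i$ are still uniform. By (13), a jump has probability at most $Q'Te^{-\nu m}$.

Without jumps, the two oracles give identical answers, and the level rises at most once per round. A query with $j(a)=T$ then requires the level to reach $T$. This settles the case $K'<T-1$.

**Step 2 (time spent at a level).** Let $k\triangleq\lfloor T^2/2\rfloor$. Condition on the past when a level $\ell<T$ is entered, before the current answer is given. Packet $\ell+1$ has not yet been used.

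Consider the next $k$ queries that would be made if the level were frozen at $\ell$. They depend on packet $\ell+1$ only through the first $k$ vectors of its stream. Let $E$ be the event that one of them satisfies $\langle u_{\ell+1},a\rangle>1/2$. This is exactly the event that the level rises within $k$ further queries.

If the stream consisted of unbiased vectors independent of $u_{\ell+1}$, then (13) would bound the probability of $E$ by $ke^{-\nu m}$. Relative to that law, the likelihood ratio of the true law has second moment

$$\bigl(1+(90\theta)^2\bigr)^{mk}\le e^{\nu m/2}.$$

By the Cauchy–Schwarz inequality, $\mathbb P(E)\le\sqrt k\,e^{-\nu m/4}$.

Consequently, except with probability $T^2e^{-\nu m/4}$, each rise takes at least $k+1\ge T^2/2$ queries. Reaching level $T$ then takes at least $(T-1)T^2/2\ge T^3/4$ queries. □

### 4.5 The lower bound and its consequences

**Theorem 13.** There are absolute constants $c_1,C_1>0$ with the following property. Let $T\ge2$, $m\ge C_1\log T$ and $\varepsilon\le c_1/(mT)$. Suppose that a method solves the normalized instances with $n=m+1$ and $D\le C_1mT$, using at most $Q$ queries in at most $R$ rounds. If $1\le Q\le e^{\nu m/2}$, then

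$$R\ge T-2\qquad\text{and}\qquad Q\ge\frac{T^3}{8m}.$$

*Proof.* Run the method on the random instance (12), with $c_1$ chosen so that Lemma 11 applies.

Simulate each draw at $\lambda(w,y)$ by $m$ evaluations in the same round. Each proposal chooses $a$ with probability $\kappa_a(y)$, then $l$ uniformly, and then $z$ uniformly in $I_{a,l}$. It is accepted with probability $5/7$ times the bracket in (12), which is at least $3/7$. The first accepted proposal has the required law. The simulation thus fails with probability at most $Q(4/7)^m$.

Append one evaluation whose net point is within $1/8$ of $y$, where $\lambda(w,y)$ is the output. On the event of Lemma 11, an $\varepsilon$-stationary output forces $j(a)=T$ for this evaluation.

The resulting procedure makes at most $2mQ$ evaluations in at most $R+1$ rounds. If either asserted inequality fails, Lemmas 11 and 12 bound the average success probability by

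$$0.02+Q(4/7)^m+2mQTe^{-\nu m}+T^2e^{-\nu m/4}.$$

For sufficiently large $C_1$ this is less than $2/3$, a contradiction. □

**Remark 14.** We compare this bound with Theorem 7 for $\tau=1$ and $\delta=1/3$.

1. **(Samples)** Take $m$ to be a sufficiently large multiple of $\log T$, so that $e^{\nu m/2}\ge T^3$, and let $\varepsilon=c_1/(mT)$. Every method needs $\Omega(\varepsilon^{-3}/\log^4(1/\varepsilon))$ queries. On the same class, Theorem 7 uses $O(\varepsilon^{-3}\log^2(1/\varepsilon))$.

2. **(Rounds)** Take $m=\lceil\log^2T\rceil$ with $T$ large. A method with polynomially many queries needs $\Omega(\varepsilon^{-1}/\log^2(1/\varepsilon))$ rounds. Theorem 7 uses $O(\varepsilon^{-1})$.

3. **(Necessity of adaptation)** Take $T=4$ and $\varepsilon=c_1/(4m)$. Every one-round method needs $e^{\Omega(n)}$ queries, whereas Theorem 7 uses $O(n^4\log n)$. This gives a worst-case counterpart to the advantage of AIS observed numerically in [9].

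4. **(What remains open)** We do not show that the factor $n$ in (8) is necessary. The hard instances have diameter of order $1/\varepsilon$, which affects the first branch of (8) only through its logarithm. The exact transition between the two branches, as a function of $n$ and $D$, is not determined. □

## A Proofs of Two Intermediate Results

### A.1 Proof of Lemma 3

Put $g\triangleq\sum_{k\ge0}P_a^kf$. The sampler assumption gives $|g|\le2b\tau$ and $f=g-P_ag$. Therefore

$$\sum_{s=1}^Nf(\zeta^s)=\sum_{s=1}^N\left[g(\zeta^s)-P_ag(\zeta^{s-1})\right]+P_ag(\zeta^0)-P_ag(\zeta^N).$$

The bracketed terms are martingale differences with conditional range at most $4b\tau$. The remainder has absolute value at most $4b\tau$.

If $Nv\ge8b\tau$, the Azuma–Hoeffding inequality at level $Nv/2$ gives the bound $2\exp(-Nv^2/(32b^2\tau^2))$. Otherwise $Nv^2/(100b^2\tau^2)<0.64<\log2$, and the asserted bound exceeds one. □

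### A.2 Proof of Lemma 10

We use the elementary inequalities $\psi(1-\psi)\le\psi'\le3/2$.

Let $x=(w,y)$ belong to stage $i$. Put $v=u_i+u_{i+1}$ and $y^*=18v/\|v\|$. The hypothesis gives $\|v\|\ge1$, and both $s_i$ and $s_{i+1}$ are at least $9$ at $y^*$. A dot denotes differentiation in the direction $(0,y^*-y)$.

Whenever a factor $\psi$ in (9) has nonzero derivative with respect to $s_i$ or $s_{i+1}$, that variable is below $4$. Its dotted derivative is then at least $1$. Hence

$$\dot p\ge p(1-p),\qquad\dot q\ge q(1-q),\qquad\dot r\ge r(1-r),\qquad|\partial_wr|\le35\dot r,\qquad\dot\eta_i\ge0.$$

Since $\langle v,y^*-y\rangle\ge0$ and $36+s_i+s_{i+1}\ge0$, it follows that $\dot V\ge0$ and $\dot J\ge0$.

We have $\dot\Phi=-600w\dot V-\dot J$. If $\dot\Phi\le-1$, take $x'=(w,y^*)$. We may therefore assume

$$600w\dot V<1,\qquad\dot J<1. \tag{14}$$

We claim that

$$V(1-V)\le\dot V,\qquad|\partial_wV|\le35\dot V. \tag{15}$$

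**Case 1 ($\sigma\le1$).** Here $1-V=(1-p)(1-qr)$. Using $2-q-r\ge1-qr$, we obtain

$$\dot V=\dot p(1-qr)+(1-p)(\dot qr+q\dot r)\ge(1-V)(p+qr)\ge(1-V)V.$$

Also, $|\partial_wV|=(1-p)q|\partial_wr|\le35\dot V$.

**Case 2 ($\sigma\ge2$, or $1<\sigma<2$ and $s_i\le2$).** Here $V=q$, $\dot V=\dot q$ and $\partial_wV=0$, so (15) holds.

**Case 3 ($1<\sigma<2$ and $s_i>2$).** Here $\eta_i=1$ near $x$, so $\dot J=\langle v,y^*-y\rangle$. By (14),

$$\|y-y^*\|^2\le2\langle y^*,y^*-y\rangle=36\dot J/\|v\|<36.$$

Thus $s_{i+1}>9-6=3$. It follows that $V=1$ near $x$, and (15) holds again.

Now (14) and (15) give $V(1-V)<1/1800$, so $|1-2V|\ge1/2$. Since $|\partial_wJ|\le108$, they also give

$$|\partial_w\Phi-300(1-2V)|\le600w|\partial_wV|+108\le143.$$

Therefore $|\partial_w\Phi|\ge1$, and $\partial_w\Phi$ has the sign of $1-2V$.

If $V>1/2$, take $x'=(w+1,y)$. This point is feasible, because $w>3T-1$ would imply $V=\psi(s_T-2)=0$. If $V<1/2$, take $x'=(w-1,y)$. This point is feasible, because $w<4$ would imply $p=1$ and $V=1$. In both cases $\langle\nabla\Phi(x),x'-x\rangle\le-1$. □
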